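# Fractal Solution Sets and the Exact Threshold for Lipschitz Solvability of Perturbed Surjections with Finite-Dimensional Kernel

Claude

*Autonomous unpublished manuscript*

In this paper, we study the equation $Lx=f(x,p)+y$, where $L$ is a bounded linear surjection between Banach spaces whose kernel has finite dimension $n\ge1$, and $f$ is Lipschitz, with constant $k$ in $x$. Let $\lambda$ be the least norm of a linear right inverse of $L$. For $k\lambda<1$, it is classical that the solution sets are Lipschitz graphs and that a solution can be chosen as a Lipschitz function of the data. We prove that this threshold is exact for every such $L$. For each $k>1/\lambda$, a solution set can have Hausdorff dimension greater than $n$, and a Lipschitz choice of solutions can be impossible. As a consequence, we obtain Lipschitz mappings $\mathbb R^3\to\mathbb R^2$ and $\mathbb R^4\to\mathbb R^3$ whose Clarke Jacobians have maximal rank everywhere, the first with a level set of dimension greater than one and the second with no Lipschitz right inverse near the origin. We also characterize Hilbert spaces by the fixed point sets of set-valued contractions, and show that $1/2$ is the threshold for rectifiable connectedness of the fixed point sets of contractions with closed convex values in finite-dimensional normed spaces.

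*Key Words:* set-valued contraction; solution set; implicit function theorem; generalized Jacobian; Lipschitz selection; Hausdorff dimension.

## 1. INTRODUCTION

Many existence theorems for set-valued variational inequalities rest on a contraction argument. In the single-valued case, the same argument shows that the solution is unique and is a Lipschitz function of the data. In the set-valued case, it is much less clear what should replace these two conclusions.

Noor [18] asserted existence and uniqueness for a class of set-valued mixed variational-like inequalities in Hilbert spaces. Huang and Deng [11] pointed out that the uniqueness proof fails, and they proved existence and convergence of an algorithm for mappings with closed bounded values. The simplest instance of their problem is the inclusion $u\in A(u)$ for a set-valued contraction $A$. When the values are closed and convex, Ricceri [20] showed that the solution set of this inclusion is an absolute retract. Lim [15] showed that it varies in a Lipschitz way with $A$ in the Hausdorff metric. Both results hold in every Banach space. One might therefore expect that $n$-dimensional values give a solution set of Hausdorff dimension $n$, and that some solution is a Lipschitz function of the data.

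The same questions arise for underdetermined equations. By the theorem of Graves [9], a linear surjection stays surjective under Lipschitz perturbations smaller than its modulus of surjection. Dontchev, Lewis, and Rockafellar [6] identified this modulus as the exact radius of metric regularity. In finite dimensions, Pourciau [19] proved that a Lipschitz mapping is open wherever its generalized Jacobian has maximal rank. Under that hypothesis, Arutyunov, Izmailov, and Zhukovskiy [1] constructed a continuous local right inverse.

A Lipschitz right inverse and Lipschitz level sets follow from Clarke's theorem [3] if all the Jacobians are invertible on one common subspace. Izmailov [13] and Bartl and Fabian [2] showed that such a subspace need not exist. This obstructs the proof but leaves the conclusions undecided, and we know of no earlier counterexample to either. For the larger class of metrically regular Lipschitz mappings, Csörnyei [5] gave an example $\mathbb R^3\to\mathbb R^2$ with a level set containing a plane.

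In this paper, we show that both conclusions are false. For every linear surjection with finite-dimensional kernel, we determine the exact size of perturbation at which they begin to fail. It is the reciprocal of the least norm of a *linear* right inverse. A precedent is the theorem of Godefroy and Kalton [8] that a linear quotient mapping onto a separable space has a bounded linear right inverse if it has a Lipschitz one.

We then return to set-valued contractions. The expectations described above fail in every Banach space of dimension at least three that is not a Hilbert space. If the space is not isomorphic to a Hilbert space, they fail even for compact convex values and arbitrarily small contraction constants. These examples need non-Hilbert norms, so they do not conflict with [11].

Our construction uses lamination, as in the theory of convex integration [17]. The main observation is that the tensor which certifies, by trace duality, that no small linear right inverse exists also prescribes a laminate which enlarges a level set.

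## 2. PRELIMINARIES

All spaces are real. We write $\operatorname{Lip}f$ for the Lipschitz constant of $f$ and $\dim_H$ for Hausdorff dimension. In Sections 2–4 we make the following assumption.

**ASSUMPTION 2.1.** $X$ and $Y\ne\{0\}$ are Banach spaces, and $L:X\to Y$ is a bounded linear surjection whose kernel $Z$ has finite dimension $n\ge1$.

Let $\mathcal P$ be a metric space, and let $f:X\times\mathcal P\to Y$ be Lipschitz, with $\operatorname{Lip}f(\cdot,p)\le k$ for all $p$. Given $y\in Y$ and $p\in\mathcal P$, we seek $x\in X$ such that
$$Lx=f(x,p)+y.\tag{2.1}$$

**DEFINITION 2.1.** We put
$$\kappa=\sup_{\|y\|\le1}\operatorname{dist}(0,L^{-1}y),\qquad 
\lambda=\inf\{\|R\|: R:Y\to X\text{ bounded and linear},\ LR=I\}.$$

Clearly $\kappa\le\lambda$, and
$$\operatorname{dist}(x,Z)\le\kappa\|Lx\|,\qquad\forall x\in X.\tag{2.2}$$
If $k\kappa<1$, then $x\mapsto L^{-1}(f(x,p)+y)$ is a set-valued contraction with closed values. Hence (2.1) is solvable for all $y$ and $p$ by [4].

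*Some Special Cases.* (I) Let $L$ be the quotient mapping $\pi_Z:X\to X/Z$. Then $\kappa=1$. Since $\|R\|=\|R\pi_Z\|$, the number $\lambda=\lambda(\pi_Z)$ is the infimum of the norms of the projections of $X$ with kernel $Z$. The formula $A(u)=\pi_Z^{-1}(f(u))$ identifies $k$-Lipschitz mappings $f:X\to X/Z$ with set-valued mappings which are $k$-Lipschitz for the Hausdorff distance and whose values are translates of $Z$. For $k<1$, we call such an $A$ a *flat $k$-contraction with direction $Z$*. The equation $Lu=f(u)$ becomes
$$u\in A(u).\tag{2.3}$$

(II) Let $X$ and $Y$ be finite-dimensional and $k\kappa<1$. Then the Clarke generalized Jacobians of $L-f(\cdot,p)$ lie in the compact convex set $\{L-B:\|B\|\le k\}$, all of whose members are surjective.

**EXAMPLE 2.1.** Let $X=\ell_\infty^d$ with $d\ge2$, $\mathbf 1=(1,\dots,1)$, and $Z=\mathbb R\mathbf 1$. A projection with kernel $Z$ has the form $x\mapsto x-(\sum_jc_jx_j)\mathbf 1$ with $\sum_jc_j=1$. Its norm is
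$$\max_i\Big(|1-c_i|+\sum_{j\ne i}|c_j|\Big)\ge\max_i2(1-c_i)\ge2-\frac2d,$$
with equality when all $c_j=1/d$. Thus $\lambda(\pi_Z)=2-2/d$.

We need four lemmas. The first is the usual trace duality. Here $x^*\otimes y$ denotes the operator $x\mapsto x^*(x)y$.

**LEMMA 2.1.** *The infimum defining $\lambda$ is attained. If $k\lambda>1$, there exist rank-one operators $B_1,\dots,B_J:X\to Y$, numbers $\mu_j>0$ with $\sum_j\mu_j=1$, and a finite-rank operator $T:Y\to Y$ such that*
$$\|B_j\|<k,\qquad\sum_j\mu_jB_j=TL,\qquad\operatorname{tr}T>1.\tag{2.4}$$

*Proof.* Since $Z$ is finite-dimensional, $L$ has a bounded linear right inverse $R_0$. Give the space $\mathcal F$ of bounded finite-rank operators $X\to Y$ the norm
$$\nu(B)=\inf\Big\{\sum_j\|x_j^*\|\,\|y_j\|:B=\sum_jx_j^*\otimes y_j\Big\},$$
where the sums are finite. On $\mathcal F_0=\{B\in\mathcal F:B|_Z=0\}$, let
$$\tau(B)=\operatorname{tr}(BR_0)=\sum_jx_j^*(R_0y_j).$$
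This functional does not depend on the choice of $R_0$, so $\|\tau\|\le\lambda$.

Extend $\tau$ to $\mathcal F$ with the same norm. For each $y$, the functional $x^*\mapsto\tau(x^*\otimes y)-x^*(R_0y)$ vanishes on $Z^\perp$. It is therefore evaluation at a unique point $z(y)\in Z$. Then $Ry=R_0y+z(y)$ defines a linear right inverse with $x^*(Ry)=\tau(x^*\otimes y)$. Hence $\|R\|\le\|\tau\|$, and so $\|R\|=\|\tau\|=\lambda$.

Now take $k'$ with $1/\lambda<k'<k$. There is $B=\sum_jx_j^*\otimes y_j\in\mathcal F_0$, with nonzero terms, such that $\sum_j\|x_j^*\|\|y_j\|=k'$ and $\tau(B)>1$. Put $\mu_j=\|x_j^*\|\|y_j\|/k'$, $B_j=\mu_j^{-1}x_j^*\otimes y_j$, and $T=BR_0$. Since $B|_Z=0$, we have $B=TL$. ∎

The next lemma is the classical positive result.

**LEMMA 2.2.** *If $k\lambda<1$, there is a Lipschitz mapping $x:Z\times Y\times\mathcal P\to X$ such that, for all $y$ and $p$, $x(\cdot,y,p)$ is a bi-Lipschitz mapping of $Z$ onto the solution set of* (2.1).

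*Proof.* Take a right inverse $R$ with $\|R\|=\lambda$. By the contraction principle, the equation $x=z+R(f(x,p)+y)$ has a unique solution, which is Lipschitz in $(z,y,p)$. This equation is equivalent to (2.1) together with $z=x-RLx$. ∎

**LEMMA 2.3.** *Let $S\subset X$ and $0<q<1$ satisfy*
$$\operatorname{dist}(x-x',Z)\le q\|x-x'\|,\qquad\forall x,x'\in S.\tag{2.5}$$
*Let $\Omega\subset Z$ be a closed ball with center $p_0$, let $u:\Omega\to S$ be continuous, and let $M:Z\to Z$ be linear and invertible. If $c\in S$ and*
$$3\|u(p)-c-M(p-p_0)\|<\|M(p-p_0)\|,\qquad\forall p\in\partial\Omega,\tag{2.6}$$
*then $c\in u(\Omega)$.*

*Proof.* Fix a Euclidean norm $|\cdot|$ on $Z$ and a bounded linear projection $P_Z$ onto $Z$, say with $|P_Zv|\le C\|v\|$. For $\varepsilon>0$ and $v\in X$, let $\Pi v$ minimize the strictly convex function
$$z\mapsto\|v-z\|^2+\varepsilon|P_Zv-z|^2,\qquad z\in Z.$$
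Comparison with a point of $Z$ nearest to $v$ gives
$$\|v-\Pi v\|\le\beta\operatorname{dist}(v,Z),\qquad\beta=(1+\varepsilon C^2)^{1/2}.$$
The minimizer is unique and locally bounded, so $\Pi$ is continuous. Choose $\varepsilon$ so that $\beta\le2$ and $\beta q<1$. Then $\|\Pi v-z\|\le3\|v-z\|$ for all $z\in Z$.

By (2.6), the linear homotopy between $\Pi(u(p)-c)$ and $M(p-p_0)$ has no zero on $\partial\Omega$. Brouwer degree theory gives $p\in\Omega$ with $\Pi(u(p)-c)=0$. For this $p$, (2.5) yields $\|u(p)-c\|\le\beta q\|u(p)-c\|$. Hence $u(p)=c$. ∎

*Remark* 2.1. If $k\kappa<1$, then by (2.2) every solution set of (2.1) satisfies (2.5) with $q=k\kappa$. Condition (2.5) is preserved by translations and dilations.

**LEMMA 2.4** [12]. *Let $E$ be a finite-dimensional space, $0<r<1$, and $\phi_l(x)=a_l+rx$ with $a_l\in E$ for $l=1,\dots,m$. Suppose that the sets $\phi_l(V)$ are pairwise disjoint subsets of a nonempty bounded open set $V\subset E$. Then there is a nonempty compact set $K\subset\overline V$ such that $K=\bigcup_l\phi_l(K)$ and $\dim_HK=\log m/\log(1/r)$.*

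## 3. AUXILIARY PROBLEM AND ITERATIVE CONSTRUCTION

In this section, we find a perturbation which replaces one flat piece of the solution set by finitely many smaller flat pieces of larger total volume. We then iterate it.

Fix a bounded linear right inverse $R_0$ of $L$, and identify $(z,y)\in Z\times Y$ with $z+R_0y\in X$. Thus $L(z,y)=y$, while $X$ keeps its given norm. Fix a basis of $Z$, so that $Z=\mathbb R^n$, and let $Q=(0,1)^n$.

The *auxiliary problem* $P(k)$ is to find an open ball $D\subset Y$ centered at $0$, a mapping $h:X\to Y$, a number $r\in(0,1)$, and points $a_1,\dots,a_m\in X$ such that, with $U=Q\times D$:

(i) $\operatorname{Lip}h<k$, and $h=0$ outside $U$;

(ii) the sets $a_l+rU$ are pairwise disjoint subsets of $U$;

(iii) $h=La_l$ on $a_l+rU$ for each $l$;

(iv) $mr^n>1$.

**THEOREM 3.1.** *If Assumption* 2.1 *holds and $k\lambda>1$, then $P(k)$ has a solution.*

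*Proof.* *Step* 1. *Reduction to finite dimensions.* Take $B_j$, $\mu_j$, and $T$ from Lemma 2.1, and write $B_j=x_j^*\otimes y_j$. Choose a closed subspace $Y_1\subset Y$ of finite codimension which meets the span of the $y_j$ only at $0$ and on which all $x_j^*R_0$ vanish. Let $Y_0$ be a complement of $Y_1$ containing the $y_j$.

Put $X_0=Z\times Y_0$, and let $P:X\to X_0$ be the projection along $\{0\}\times Y_1$. Then $B_jP=B_j$. The set
$$\mathcal B=\{B:X_0\to Y_0\text{ linear}:\|BP\|<k\}$$
is open and convex. It contains $0$ and the restrictions of the $B_j$, which we denote by the same letters.

The range of $T$ lies in $Y_0$, so $T_0=T|_{Y_0}$ has trace greater than $1$. For $\varepsilon\in(0,1)$, put
$$C_0=0,\qquad C_j=C_{j-1}-\varepsilon\mu_jB_j,\qquad\Delta=\det(I+\varepsilon T_0).$$
We have $(1-\varepsilon)\Delta=1+\varepsilon(\operatorname{tr}T_0-1)+O(\varepsilon^2)$. We can therefore fix $\varepsilon$ so small that
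$$(1-\varepsilon)\Delta>1,\qquad C_j\in\mathcal B,\qquad C_{j-1}+B_j\in\mathcal B\quad(1\le j\le J).$$

Fix a Lebesgue measure on $Y_0$, and write $|\cdot|$ for volume in $Z$, in $Y_0$, and in their product. Let $D_0$ be the open unit ball of $Y_0$, and let $W_0=Q\times D_0$. Choose $\theta>0$ such that
$$(1-\varepsilon)\Delta|W_0|>|(1+\theta)D_0|.\tag{3.1}$$

*Step* 2. *Lamination.* Starting from $\varphi_0=0$, we construct smooth mappings $\varphi_j:X_0\to Y_0$ with compact support in $W_0$, and open sets $W_j\subset W_{j-1}$, such that
$$\begin{gathered}
\sup\|\varphi_j\|\le j\theta/J,\qquad\varphi_j'(x)\in\mathcal B\ \text{ for all }x,\\
\varphi_j'=C_j\ \text{ on }W_j,\qquad|W_j|\ge(1-\varepsilon\mu_j)|W_{j-1}|.
\end{gathered}\tag{3.2}$$

Suppose that $\varphi_{j-1}$ and $W_{j-1}$ are given. Put $a=\varepsilon\mu_j$, and take $\ell$ with $1-a<\ell<1/(1+a)$. Since $a\ell<1-\ell$, there is a smooth $1$-periodic function $\psi$ such that $-a\le\psi'\le1$ everywhere and $\psi'=-a$ on $(0,\ell)$. Choose $\zeta\in C_c^\infty(W_{j-1})$ with $0\le\zeta\le1$ and $\zeta=1$ on an open set $W'$ satisfying $\ell|W'|>(1-a)|W_{j-1}|$. For large $N$, define
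$$\varphi_j(x)=\varphi_{j-1}(x)+N^{-1}\zeta(x)\,\psi(Nx_j^*(x))\,y_j.$$

On $W_{j-1}$ we have, uniformly,
$$\varphi_j'(x)=C_{j-1}+\zeta(x)\psi'(Nx_j^*(x))B_j+O(N^{-1}).$$
The main term lies on the compact segment $[C_j,C_{j-1}+B_j]\subset\mathcal B$. So the first line of (3.2) holds for large $N$.

Let $W_j$ be the set of $x\in W'$ with $Nx_j^*(x)\in(0,\ell)+\mathbb Z$. Then $\varphi_j'=C_j$ on $W_j$. Since $x_j^*$ is not zero on $X_0$, we have $|W_j|\to\ell|W'|$ as $N\to\infty$. This proves (3.2).

Write $\varphi=\varphi_J$. By (2.4) and (3.2),
$$\varphi'=-\varepsilon T_0L\ \text{ on }W_J,\qquad|W_J|\ge|W_0|\prod_j(1-\varepsilon\mu_j)\ge(1-\varepsilon)|W_0|.\tag{3.3}$$

*Step* 3. *Choice of a level set.* By (3.1) and (3.3), $W_J$ contains finitely many pairwise disjoint closed boxes $Q_i\times E_i$, where each $Q_i$ is a cube parallel to $Q$, such that
$$\Delta\sum_i|Q_i||E_i|>|(1+\theta)D_0|.$$
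On the $i$th box, (3.3) shows that
$$y-\varphi(z,y)=g_i(y),$$
where $g_i$ is affine with linear part $I+\varepsilon T_0$. Hence $|g_i(E_i)|=\Delta|E_i|$. Also $g_i(E_i)\subset(1+\theta)D_0$.

The function $\sum_i|Q_i|\mathbf 1_{g_i(E_i)}$ therefore has mean greater than $1$ on $(1+\theta)D_0$. Choose a point $\bar y$ at which it exceeds $1$, and keep only the indices with $\bar y\in g_i(E_i)$. For these indices, put
$$b_i=g_i^{-1}(\bar y)-\bar y,\qquad\Gamma_i=Q_i\times\{b_i\}.$$
The sets $\Gamma_i$ are compact and pairwise disjoint, and
$$\sum_i|Q_i|>1,\qquad\varphi(z,b_i+\bar y)=b_i\quad(z\in Q_i).\tag{3.4}$$

For large $t_0$, define $h_1:X\to Y$ by
$$h_1(x)=\max\{0,1-\|x-Px\|/t_0\}\;\varphi(Px+(0,\bar y)).$$
Then
$$\operatorname{Lip}h_1\le\max_{x\in X_0}\|\varphi'(x)P\|+\theta\|I-P\|/t_0<k.$$
By (3.4), $h_1=b_i$ on $\Gamma_i$. Choose $D$ so large that $U=Q\times D$ contains all $\Gamma_i$ and $h_1$ vanishes outside $U$.

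*Step* 4. *Flattening near the cubes.* Take $\delta>0$ such that the closed $\delta$-neighborhoods of the $\Gamma_i$ are pairwise disjoint and lie in $U$. Take $\sigma>0$ with $(1+\sigma)\operatorname{Lip}h_1<k$. Put $\delta'=\delta\exp(-1/\sigma)$ and
$$\chi(t)=\begin{cases}0,&0\le t\le\delta',\\1+\sigma\log(t/\delta),&\delta'\le t\le\delta,\\1,&t\ge\delta.\end{cases}$$
On the $\delta$-neighborhood of $\Gamma_i$, define
$$h(x)=b_i+\chi(\operatorname{dist}(x,\Gamma_i))\,(h_1(x)-b_i).$$
Elsewhere let $h=h_1$.

We have $\|h_1(x)-b_i\|\le\operatorname{Lip}h_1\cdot\operatorname{dist}(x,\Gamma_i)$ and $t|\chi'(t)|\le\sigma$. The pointwise Lipschitz constant of $h$ is therefore everywhere at most $(1+\sigma)\operatorname{Lip}h_1$. Restricting $h$ to segments gives the same global bound, so (i) holds. Moreover, $h=b_i$ on the $\delta'$-neighborhood of $\Gamma_i$.

By (3.4), for all small $r$ we can place pairwise disjoint cubes $a_l+rQ$, $l=1,\dots,m$, inside the $\Gamma_i$ in such a way that $mr^n>1$. Since $D$ is bounded, for small $r$ each set $a_l+rU$ lies in the $\delta'$-neighborhood of the corresponding $\Gamma_i$. There $h=b_i=La_l$.

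Sets $a_l+rU$ belonging to the same $\Gamma_i$ have disjoint projections on $Z$. Those belonging to different $\Gamma_i$ lie in disjoint neighborhoods. Thus (ii)–(iv) hold. ∎

**Algorithm 3.1.** Given a solution of $P(k)$, put $\phi_l(x)=a_l+rx$, and define
$$f_0=0,\qquad f_{i+1}=h+r\sum_{l=1}^mf_i\circ\phi_l^{-1},\qquad i=0,1,2,\dots.\tag{3.5}$$

## 4. DIMENSION AND NONEXISTENCE THEOREMS

In this section, we show that both conclusions of Lemma 2.2 fail beyond the threshold $1/\lambda$.

**THEOREM 4.1.** *Let Assumption* 2.1 *hold and let $k\lambda>1$. Then Algorithm* 3.1 *converges uniformly to a mapping $f_*:X\to Y$ which vanishes outside $U$ and satisfies $\operatorname{Lip}f_*<k$. The solution set of $Lx=f_*(x)$ contains a compact set $K\subset\overline U$ with $\dim_HK>n$.*

*Proof.* Suppose that $f_i$ vanishes outside $U$ and that $\operatorname{Lip}f_i\le\operatorname{Lip}h$. Outside the sets $\phi_l(U)$, we have $f_{i+1}=h$. On $\phi_l(\overline U)$, conditions (ii) and (iii) give
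$$f_{i+1}=La_l+rf_i\circ\phi_l^{-1}.\tag{4.1}$$
The convex sets $\phi_l(U)$ cut any segment into finitely many pieces, and on each piece $f_{i+1}$ has Lipschitz constant at most $\operatorname{Lip}h$. Thus both properties pass to $f_{i+1}$.

The terms of the sum in (3.5) are nonzero on disjoint sets, so
$$\sup\|f_{i+1}-f_i\|\le r^i\sup\|h\|.$$
Hence the uniform limit $f_*$ exists, vanishes outside $U$, and has $\operatorname{Lip}f_*\le\operatorname{Lip}h<k$.

Let $E$ be the span of $Z$ and the $a_l$. Lemma 2.4 with $V=U\cap E$, together with (iv), gives a compact set $K=\bigcup_l\phi_l(K)\subset\overline U$ with $\dim_HK>n$.

Put $g=L-f_*$. By (4.1), $g(\phi_l(x))=rg(x)$ for $x\in\overline U$. Therefore $\max_K\|g\|=r\max_K\|g\|$, and $g=0$ on $K$. ∎

**THEOREM 4.2.** *Let Assumption* 2.1 *hold, let $1/\lambda<k<1/\kappa$, and let $e\in Y$ be a unit vector. There is a bounded Lipschitz mapping $f:X\times Z\to Y$, with $\operatorname{Lip}f(\cdot,p)\le k$ and $f(0,p)=0$ for all $p$, such that the equation*
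$$Lx=f(x,p)+se\tag{4.2}$$
*is solvable for every $(s,p)\in\mathbb R\times Z$, but no choice of solutions $x(s,p)$ is Lipschitz on a neighborhood of $(0,0)$. If $n=1$, there is also $\alpha<1$ such that no such choice is $\alpha$-Hölder.*

*Proof.* We first note a gluing fact. If $k$-Lipschitz mappings vanish outside pairwise disjoint open sets, then their sum is $k$-Lipschitz. Indeed, a segment joining two of these sets contains a point in neither of them, and both corresponding mappings vanish there.

Take $f_*$ and $K$ from Theorem 4.1. The periodic mapping
$$\tilde f(x)=\sum_{w\in\mathbb Z^n}f_*(x-w)$$
is bounded and $k$-Lipschitz, and it vanishes outside $L^{-1}(D)$. The set $S=\{x:Lx=\tilde f(x)\}$ contains $K+\mathbb Z^n$ and satisfies (2.5).

Let $D'$ be an open ball in $Y$, centered at $0$ and of radius $\rho$, which contains $D-\tilde f(X)$. In particular, $D\subset D'$. For $j\ge1$, put $s_j=2^{-j}$ and $r_j=s_j/(4\rho)$. The balls $s_je+r_jD'$ are pairwise disjoint and do not contain $0$. Let $t_j\in\{0,\dots,n\}$ be the residue of $j$ modulo $n+1$, and define
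$$f(x,p)=\sum_{j\ge1}r_j\,\tilde f\Big(\frac{x-s_jR_0e-t_jp}{r_j}\Big).$$

The $j$th term vanishes outside the open set $O_j=L^{-1}(s_je+r_jD)$, which does not depend on $p$. Hence $f$ is bounded, $k$-Lipschitz in $x$, and $nk$-Lipschitz in $p$, and $f(0,p)=0$. Equation (4.2) is solvable because $k\kappa<1$.

If $x\in O_j$, then $Lx-f(x,p)\in s_je+r_jD'$. It follows that the solution set of (4.2) is $Z$ when $s=0$. When $s=s_j$, it is
$$t_jp+S_j,\qquad\text{where }S_j=s_jR_0e+r_jS.\tag{4.3}$$

Suppose that $x(s,p)$ is a Lipschitz choice of solutions near $(0,0)$. Then $v(p)=x(0,p)$ takes its values in $Z$. By Rademacher's theorem, $v$ is differentiable at some interior point $p_0$ of its domain. The derivative has at most $n$ eigenvalues, so $M=v'(p_0)-tI$ is invertible for some $t\in\{0,\dots,n\}$. Put $c_0=v(p_0)-tp_0$. For a sufficiently small ball $\Omega$ centered at $p_0$,
$$3\|v(p)-tp-c_0-M(p-p_0)\|<\|M(p-p_0)\|,\qquad\forall p\in\partial\Omega.\tag{4.4}$$

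Let $j\to\infty$ through the indices with $t_j=t$. By (4.3), the Lipschitz mappings
$$u_j(p)=x(s_j,p)-tp$$
send $\Omega$ into $S_j$. They converge uniformly to $v(p)-tp$. Choose $w_j\in\mathbb Z^n$ with $r_jw_j\to c_0$. The sets
$$K_j=s_jR_0e+r_j(K+w_j)\subset S_j$$
converge to $\{c_0\}$ in the Hausdorff metric.

By (4.4) and the compactness of $\partial\Omega$, for large $j$ condition (2.6) holds for $u_j$ and every $c\in K_j$. Lemma 2.3 gives $K_j\subset u_j(\Omega)$. This is impossible, because $\dim_Hu_j(\Omega)\le n<\dim_HK_j$.

Finally, let $n=1$, and suppose only that $x(s,p)$ is $\alpha$-Hölder. Take a small interval $\Omega$ with center $p_0=0$. For $t=0$ or $t=1$, the function $v(p)-tp$ has different values at the ends of $\Omega$. Let $c_0+Mp$ be the affine function with those end values. Then (4.4) holds, and the same argument gives $\dim_HK\le1/\alpha$. So any $\alpha\in(1/\dim_HK,1)$ has the required property. ∎

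*Remark* 4.1. If $\kappa=\lambda$, the interval in Theorem 4.2 is empty. In that case, for each $k>1/\lambda$ there is a linear $B$ with $\|B\|<k$ for which $L-B$ is not surjective [6]. Thus, for every $L$ satisfying Assumption 2.1, $1/\lambda$ is the supremum of the constants $k$ for which all problems (2.1) admit solutions that are Lipschitz in $(y,p)$.

**COROLLARY 4.1.** (a) *There is a Lipschitz mapping $g:\mathbb R^3\to\mathbb R^2$, all of whose Clarke generalized Jacobians lie in one compact convex set of matrices of rank $2$, such that $\dim_Hg^{-1}(0)>1$.*

(b) *There is a Lipschitz mapping $G:\mathbb R^4\to\mathbb R^3$ with $G(0)=0$, all of whose Clarke generalized Jacobians lie in one compact convex set of matrices of rank $3$, which has no Lipschitz right inverse on any neighborhood of $0$. For some $\alpha<1$, it has no $\alpha$-Hölder right inverse there either.*

*Proof.* Use Example 2.1 with $d=3$, so that $\kappa=1$ and $\lambda=4/3$. Take $k=4/5$. For (a), let $g=L-f_*$, and apply Theorem 4.1 and Special Case (II).

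For (b), let $G(x,p)=(Lx-f(x,p),p)$, with $f$ from Theorem 4.2. Its generalized Jacobians lie in the set of operators
$$\begin{pmatrix}L-B&b\\0&1\end{pmatrix},\qquad\|B\|\le k,\quad\|b\|\le k,$$
and these are surjective. A right inverse of $G$ near $0$ gives a choice of solutions of (4.2) with the same regularity. ∎

*Remark* 4.2. The dimensions in (a) are minimal. For real-valued functions and for square systems, maximal rank allows Clarke's theorem [3] to be applied, and the level sets are locally Lipschitz graphs.

## 5. SOLUTION SETS OF SET-VALUED CONTRACTIONS

In this section, we apply the preceding results to the inclusion (2.3). Directions of flat contractions are always proper, nonzero, finite-dimensional subspaces.

**THEOREM 5.1.** *Let $X$ be a Banach space of dimension at least $3$. For $0<k<1$, consider the following property:*

$(D_k)$ *Every flat $k$-contraction on $X$ has a fixed point set whose Hausdorff dimension equals the dimension of its values.*

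*Then:*

(a) *$X$ is a Hilbert space if and only if $(D_k)$ holds for every $k\in(0,1)$. It suffices to test mappings whose values are lines.*

(b) *$X$ is isomorphic to a Hilbert space if and only if $(D_k)$ holds for some $k\in(0,1)$.*

*Both statements remain true if $(D_k)$ is replaced by the following property: every family of flat $k$-contractions with a common direction, Lipschitz in a finite-dimensional parameter, admits a Lipschitz choice of fixed points.*

*Proof.* By Lemma 2.2 and Theorems 4.1 and 4.2, both properties hold for the direction $Z$ when $k\lambda(\pi_Z)<1$, and both fail when $k\lambda(\pi_Z)>1$.

Orthogonal projections show that $\lambda(\pi_Z)=1$ in a Hilbert space. They also show that $\sup_Z\lambda(\pi_Z)<\infty$ in a space isomorphic to one. This proves the direct implications.

Conversely, suppose that $\lambda(\pi_Z)=1$ for every line $Z=\mathbb Rz$. By Lemma 2.1, there is a projection of norm one with kernel $Z$. Its range is a closed hyperplane $E$ such that $\|x+tz\|\ge\|x\|$ for all $x\in E$ and $t\in\mathbb R$. By a theorem of James [14], a normed space of dimension at least $3$ in which every $z\neq0$ has such a hyperplane is an inner product space.

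If $\sup_Z\lambda(\pi_Z)<\infty$, then all finite-dimensional subspaces of $X$ are ranges of projections with uniformly bounded norms. By the theorem of Lindenstrauss and Tzafriri [16], $X$ is isomorphic to a Hilbert space. ∎

The next theorem has compact values, as in [18]. It applies, for example, to $\ell_p$ and $L^p[0,1]$ with $p\ne2$.

**THEOREM 5.2.** *Let $X$ be a Banach space not isomorphic to a Hilbert space, and let $0<k<1$. There exist $n\ge1$ and a Hausdorff-Lipschitz mapping $A$ on $X\times[-1,1]\times\mathbb R^n$, whose values are $n$-dimensional compact convex subsets of $X$, such that:*

(a) *each $A(\cdot,s,p)$ is a $k$-contraction;*

(b) *some of these contractions have fixed point sets of Hausdorff dimension greater than $n$;*

(c) *no choice of fixed points $u(s,p)$ is Lipschitz near $(0,0)$.*

*Proof.* By [16], there is $Z$ with $\lambda(\pi_Z)>4/k$. Take $f$ and $e$ from Theorem 4.2, with $L=\pi_Z$ and with $k/4$ in place of $k$. Let $\rho=2(1+\sup\|f\|)$, and put
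$$\Sigma(y)=\{w:\pi_Zw=y,\ \|w\|\le\rho\},\qquad\|y\|\le\rho/2.$$
These sets are compact, convex, and of dimension $n=\dim Z$.

We show that $\Sigma$ is $4$-Lipschitz. Let $w\in\Sigma(y)$, $\|y'\|\le\rho/2$, and $\delta=\|y-y'\|$. Choose $w_1,w_2\in\pi_Z^{-1}(y')$ with $\|w_1-w\|=\delta$ and $\|w_2\|\le\rho/2$. With $t=\delta/(\delta+\rho/2)$, the point $w'=(1-t)w_1+tw_2$ satisfies
$$\|w'\|\le(1-t)(\rho+\delta)+t\rho/2=\rho,\qquad\|w'-w\|\le\delta+\tfrac32t\rho\le4\delta.$$

Now define $A(u,s,p)=\Sigma(f(u,p)+se)$. Then (a) holds. The fixed points are the solutions of (4.2) of norm at most $\rho$, which gives (c). By (4.3), for $p=0$, $s=s_j$, and large $j$, they include $s_jR_0e+r_jK$. This gives (b). ∎

By contrast, there is a positive universal threshold for joining two solutions by a rectifiable curve.

**THEOREM 5.3.** (a) *Let $X$ be a finite-dimensional normed space, and let $A$ be a $k$-contraction on $X$ with nonempty closed convex values. If $k<1/2$, then any two fixed points $a,b$ are joined by a curve of fixed points of length at most $\|a-b\|/(1-2k)$.*

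(b) *If $1/2<k<1$ and $d>2k/(2k-1)$, there is a $k$-contraction on $\ell_\infty^d$, whose values are parallel lines, with two fixed points that are joined by no rectifiable curve of fixed points.*

*Proof.* (a) Put $\Lambda=\|a-b\|/(1-2k)$. Let $\mathcal C$ be the set of $\Lambda$-Lipschitz curves $\gamma:[0,1]\to X$ from $a$ to $b$. It is nonempty, convex, and compact in the uniform norm. Define
$$\mathcal G(\gamma)=\{w\in\mathcal C:w(t)\in A(\gamma(t))\text{ for all }t\}.$$
This mapping has convex values and a closed graph.

To see that its values are nonempty, we use the classical construction of selections along a curve (cf. [10]). Starting at $a$, choose successive nearest points in the sets $A(\gamma(i/N))$, and interpolate linearly. The resulting curves are $k\Lambda$-Lipschitz. A subsequence converges, as $N\to\infty$, to a selection $w_0$ of $A\circ\gamma$ with $w_0(0)=a$. Reversing time gives a $k\Lambda$-Lipschitz selection $w_1$ with $w_1(1)=b$. Then
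$$\|w_1(t)-w_0(t)\|\le k\Lambda(1-t)+\|a-b\|+k\Lambda t=\|a-b\|+k\Lambda.$$
The selection $w(t)=(1-t)w_0(t)+tw_1(t)$ joins $a$ to $b$, and $\operatorname{Lip}w\le2k\Lambda+\|a-b\|=\Lambda$. So $w\in\mathcal G(\gamma)$.

By Fan's fixed point theorem [7], a closed-graph mapping of a compact convex set into itself with nonempty convex values has a fixed point. A curve $\gamma\in\mathcal G(\gamma)$ has the required properties.

(b) Let $Z=\mathbb R\mathbf 1$. By Example 2.1, $k\lambda(\pi_Z)>1$. Take $A=\pi_Z^{-1}\circ f_*$ and $K$ from Theorem 4.1. For large $\rho$, the points $\pm\rho\mathbf 1$ are fixed and $3\max_{c\in K}\|c\|<\rho$.

Let $u:[-1,1]\to X$ be a continuous curve of fixed points from $-\rho\mathbf 1$ to $\rho\mathbf 1$. Lemma 2.3, with $Mp=\rho p\mathbf 1$, shows that its image contains $K$. Since $\dim_HK>1$, the curve is not rectifiable. ∎

*Remark* 5.1. If all values of $A$ have diameter at most $\delta$, then $\|w_1(t)-w_0(t)\|\le\delta$. The proof of (a) then works for every $k<1$, with $\Lambda=\delta/(1-k)$. Thus, in finite dimensions, uniformly bounded convex values guarantee rectifiable curves of solutions for every contraction constant.

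*Remark* 5.2. We do not treat the endpoint cases $k=1/\lambda$ and $k=1/2$, or kernels of infinite dimension. We also leave open whether the level sets of Lipschitz mappings with generalized Jacobians of maximal rank are always topological manifolds.
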